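# One Bit per Epoch: Loss-Gated Reversal and Exponential Convergence of Shuffling SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-ordering rules for stochastic gradient descent (SGD), from random reshuffling to gradient balancing, come with guarantees that are polynomial in the number of epochs. We show that one bit of feedback per epoch gives exponential convergence. The rule has no parameters: reshuffle, and if the training loss went up, run the same order backwards. It never sees a gradient or an iterate, and the learning-rate schedule is fixed in advance. We consider smooth Polyak–Łojasiewicz problems with Lipschitz Hessians, nondegenerate gradient noise and sufficiently many components. On such problems, the excess loss follows the fourth power of the learning rate, even when the learning rate decays geometrically. Well-conditioned problems in dimension $d$ are solved to high accuracy $\varepsilon$ in $O(d\log(1/\varepsilon))$ epochs. We prove a matching lower bound for all rules that receive one bit per epoch, including rules that also choose the learning rate. Finally, for strongly convex problems we determine, up to a boundary case, when any ordering can improve the order of the error floor. Whenever one can, one bit per epoch suffices.

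## 1 Introduction

Most implementations of SGD make repeated passes over $n$ training examples, and each pass requires an order. Incremental gradient (IG) keeps the stored order, shuffle-once (SO) keeps one random order, and random reshuffling (RR) uses a fresh one in every pass. After $K$ epochs on a smooth strongly convex problem, RR has error $\tilde O(1/(nK^2))$ (Mishchenko et al., 2020). Gradient balancing (GraB) inspects every stochastic gradient and improves this to $\tilde O(1/(nK)^2)$ (Lu et al., 2022). For constant steps, no ordering does better in the worst case (Cha et al., 2023).

Nguyen, Phan and Kalagnanam (2026) ran an automated search over a different class of rules. These rules observe only epoch-level statistics, such as the training loss, and may change nothing except the permutation. The search returned a rule, APR, that branches on the ratio of consecutive losses. Their analysis covers two static ingredients, block reshuffling and paired reversal, and leaves the feedback aside. How much a rule in this class can gain is therefore open.

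We show that the gain is exponential, and that it is achieved by the following rule, *Loss-Gated Reversal* (LGR):

> Run an epoch in a fresh random order. If the training loss increased, run the next epoch in the reverse of that order.

The order-dependent term of the epoch map is usually treated as an error. LGR uses it as a random trial step. The loss tells whether the trial helped, and reversal takes it back if it did not.

**Contributions.**

- We prove that LGR keeps the excess loss at $O(\gamma_e^4)$ for every learning-rate schedule $\gamma_e$ that starts small enough and does not decay too quickly (Theorem 3.4). Geometric decay is allowed and gives exponential convergence (Corollary 3.5). Convexity is not required.
- We prove that a rule with $b$ bits of information about the problem has worst-case error $\Omega((nK)^{-4}4^{-b/(d-2)})$, even if it chooses the step size of each epoch (Theorem 3.6). Hence feedback is necessary, and LGR uses it at the optimal rate (Corollary 3.7).
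- We show that the convex hull of the order-dependent terms decides whether ordering can help. If it misses the origin, every sequence of orders has an error floor of order $\gamma^2$. If it contains the origin in its interior, a deterministic one-bit rule converges linearly (Theorem 3.8).

### 1.1 Related Work

**Shuffling schemes and designed orders.** Rates for IG, SO and RR appear in Gürbüzbalaban et al. (2021), Safran and Shamir (2020), Mishchenko et al. (2020) and Nguyen et al. (2021), with recent refinements by Li (2026) and Liu (2026). The closest work is Rajput et al. (2022). They prove that exponentially convergent orders *exist* in dimension one, where the orders are built from full knowledge of the functions. They also give higher-dimensional problems on which no order converges exponentially with a constant step. Theorem 3.8(a) abstracts their drift argument. Their FlipFlop scheme reverses every second epoch unconditionally and has polynomial rates. Our upper bound holds in every dimension, and the orders are found online from loss comparisons.

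**Bias and variance reduction.** SVRG (Johnson and Zhang, 2013) converges linearly by changing the update and storing a full gradient. Shaw and Whalley (2025) obtain a mean squared bias of $O(\gamma^4)$ by combining reversal with momentum. Emmanouilidis et al. (2026) combine RR with extrapolation in the step size. LGR leaves the SGD update as it is. The cancellation in Lemma 3.2 is the one behind FlipFlop and the paired reversal of Nguyen et al. (2026). We need it with a remainder that scales with centered prefix sums.

**Comparison-based search.** Undoing unsuccessful random steps goes back to Rastrigin (1963); see Bergou et al. (2020) for a modern analysis of random direct search. We also borrow geometric step lengths from Goffin (1977), positive spanning sets from direct search (Kolda et al., 2003), and transcript counting from Teytaud and Gelly (2006). Steering through commutators is familiar in extremum seeking (Dürr et al., 2013). Those methods move the iterate directly. A shuffling rule cannot do so, and a lower bound for it must account for the exact gradients that SGD itself receives.

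## 2 Problem Setup and Background

The objective is
$$F(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad w\in\mathbb R^d .$$
For $\pi\in\mathcal S_n$, the epoch map $T^\gamma_\pi$ applies $w\leftarrow w-\gamma\nabla f_{\pi(t)}(w)$ for $t=1,\dots,n$. The epoch iterates are $w_{e+1}=T^{\gamma_e}_{\pi_e}(w_e)$. The reversed order is $\mathrm{Rev}(\pi)(t)=\pi(n+1-t)$.

At a point $w$ we write
$$g=\nabla F(w),\quad H=\nabla^2F(w),\quad g_i=\nabla f_i(w),\quad H_i=\nabla^2f_i(w),\quad \xi_i=g_i-g,$$
and we set $h=n\gamma$. The prefix sums and the order-dependent term are
$$S_t=\sum_{t'\le t}\xi_{\pi(t')},\qquad B_\pi(w)=\sum_{t=1}^nH_{\pi(t)}S_{t-1}.$$

### 2.1 Loss-Gated Reversal

**Algorithm 1: Loss-Gated Reversal (LGR)**

*Input:* $w_0$ and a fixed schedule $(\gamma_e)$. Start with $e=0$ and repeat the following *round*.

1. Draw $\pi\sim\mathrm{Unif}(\mathcal S_n)$ and set $w_{e+1}=T_\pi^{\gamma_e}(w_e)$.
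2. If $F(w_{e+1})\le F(w_e)$, set $e\leftarrow e+1$.
3. Otherwise set $w_{e+2}=T^{\gamma_{e+1}}_{\mathrm{Rev}(\pi)}(w_{e+1})$ and $e\leftarrow e+2$.

Every epoch uses each example exactly once. No checkpoint is stored or restored.

### 2.2 Reshuffling and Reversal: Trial and Rejection

To leading order, an epoch moves the iterate by $-hg+\gamma^2B_\pi$. For a random order, $B_\pi$ has mean of order $n$ and fluctuations of order $n^{3/2}$. When $n$ is large, it therefore points downhill with constant probability. A reversed epoch cancels the fluctuating part.

A geometric schedule has a finite sum, so the gradient term eventually stops making progress. The accepted trial steps have length proportional to $\gamma_e^2$, however close the iterate is to a minimizer. They can therefore keep the iterate within $O(\gamma_e^2)$ of the minimizers as $\gamma_e$ shrinks.

## 3 Advantages of Loss Feedback

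We first quantify the two mechanisms and then state the upper and lower bounds. Appendix A contains the proofs.

**Assumptions.** The constants $L,\mu,\sigma,s$ are positive and $\rho\ge0$.

- **(A1)** Each $f_i$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian.
- **(A2)** $F$ attains its minimum $F^*$, and $\|\nabla F(w)\|^2\ge2\mu(F(w)-F^*)$ for all $w$.
- **(A3)** At every minimizer $w^*$, $\|\nabla f_i(w^*)\|\le\sigma$ for all $i$.
- **(A4)** At every minimizer $w^*$, $\frac1n\sum_i\langle\nabla f_i(w^*),v\rangle^2\ge s^2\|v\|^2$ for all $v$ in the range of $\nabla^2F(w^*)$.

For strongly convex $F$, (A2) and (A3) are automatic, and (A4) says that the gradients at the minimizer span $\mathbb R^d$. By increasing $L$ and decreasing $s$, we may assume $\mu\le L$, $\rho\sigma\le L^2$ and $s\le\sigma$. Define
$$\kappa=\frac L\mu,\qquad r=\frac{\kappa\sigma}{s},\qquad D=\kappa r^2=\frac{\kappa^3\sigma^2}{s^2}.$$
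The quantity $D$ is an effective dimension. It is $O(d)$ when $\kappa=O(1)$ and the noise is roughly isotropic, in the sense that $\sigma^2=O(ds^2)$.

We measure the error, the length of a trial step and the prefix sums by
$$z(w)=\sqrt{\frac{2(F(w)-F^*)}\mu},\qquad k=\gamma^2n^{3/2}L\sigma,\qquad m=\frac{\max_t\|S_t\|}{\sigma\sqrt n}.$$

### 3.1 Undoing an Epoch by Reversal

The first lemma holds for every order.

**Lemma 3.1.** *Assume (A1)–(A3). Then $\mathrm{dist}(w,\arg\min F)\le z(w)$ and $\|g\|\ge\mu z(w)$, and $z$ is $\sqrt\kappa$-Lipschitz. If $8\kappa^{3/2}hL\le1$, then for every $\pi$,*
$$z(T^\gamma_\pi(w))\le\Big(1-\frac{\mu h}4\Big)z(w)+\frac{\mu h}4\cdot8\kappa^{3/2}h\sigma. \tag{1}$$

**Proof.** See Appendix A.1. ∎

**Lemma 3.2.** *Assume (A1)–(A3), $hL\le1/4$, $Lz(w)\le\sigma/2$ and $0<\gamma'\le\gamma$. Then*
$$T_\pi^\gamma(w)=w-hg+\gamma^2B_\pi+R_1,\qquad T^{\gamma'}_{\mathrm{Rev}(\pi)}\big(T^\gamma_\pi(w)\big)=w-n(\gamma+\gamma')g+v+R_2,$$
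*where*
$$\gamma^2\|B_\pi\|\le mk,\qquad \|v\|\le\Big(1-\frac{\gamma'^2}{\gamma^2}\Big)mk+\frac{2k}{\sqrt n},\qquad \|R_1\|,\|R_2\|\le24hL\,(h\|g\|+mk).$$

**Proof.** See Appendix A.2. ∎

The remainders carry a factor $h$. This lets the gradient term absorb them at every step size.

### 3.2 Descent from a Random Order

Let $\bar z=s/(10\kappa^2L)$. Call $\pi$ *good at $w$* if
$$m\le20\qquad\text{and}\qquad\gamma^2\langle g,B_\pi\rangle\le-\frac{k\|g\|}{32r}.$$

**Lemma 3.3.** *Assume (A1)–(A4), $z(w)\le\bar z$ and $n\ge2^{10}r^2$. A uniform $\pi$ satisfies $\mathbb P(m\ge x)\le4\exp(-x^2/64)$ for all $x>0$, and it is good with probability at least $1/32$.*

**Proof.** See Appendix A.3. ∎

### 3.3 Exponential Convergence from One Bit per Epoch

**Theorem 3.4.** *There are absolute constants $C,c>0$ with the following property. Assume (A1)–(A4) and $n\ge CD$. Fix $K\ge1$ and $p\in(0,1)$, and set*
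$$\lambda=\log\frac{8K}p,\qquad\Gamma=D+\kappa\lambda,\qquad E=\Big\lceil C\Big(\lambda+\frac1{\mu n\gamma_0}\Big)\log\Big(2+\frac{z(w_0)+\sigma/L}{\gamma_0^2n^{3/2}L\sigma}\Big)\Big\rceil .$$
*Let $(\gamma_e)$ be any deterministic schedule with*
$$0<\gamma_0\le\frac{c}{\kappa^2\sqrt D\,nL},\qquad\Big(1-\frac c\Gamma\Big)\gamma_e\le\gamma_{e+1}\le\gamma_e,\qquad\gamma_E\ge\frac{\gamma_0}2 . \tag{2}$$
*Then, with probability at least $1-p$, the iterates of LGR satisfy*
$$F(w_e)-F^*\le C\,\frac{\Gamma^2}{D}\,L^3\sigma^2n^3\,\gamma_e^4\qquad\text{for all }E\le e\le K. \tag{3}$$

**Proof.** See Appendix A.4. ∎

The theorem covers constant, polynomial and geometric schedules, and LGR does not need to know which one is in use.

**Corollary 3.5.** *In Theorem 3.4, take the largest permitted $\gamma_0$, keep it until epoch $E$, and then multiply it by $1-c/\Gamma$ in every epoch. Then*
$$E=O\Big(\big(\lambda+\kappa^3\sqrt D\big)\log\big(n+nLz(w_0)/\sigma\big)\Big).$$
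*If $K\ge E$, then with probability at least $1-p$,*
$$F(w_K)-F^*=O\left(\frac{\lambda^2\sigma^2}{nL}\exp\Big(-\frac{4c\,(K-E)}{D+\kappa\lambda}\Big)\right).$$
*The implied constants are absolute.*

**Proof.** See Appendix A.5. ∎

For a well-conditioned problem, the error falls below $1/(nK)^2$ after $O(d\log n)$ epochs, up to a $\log\log n$ factor, and continues to fall exponentially. This is consistent with Cha et al. (2023). Their lower bound concerns constant steps and a class that imposes neither (A4) nor $n\ge CD$.

### 3.4 The Value of a Bit: A Matching Lower Bound

A *$b$-bit rule* chooses an order and a step size in $[0,1/2]$ for each of $K$ epochs. Its choices depend only on its internal randomness and on a string of $b$ bits. The string may be any function of the problem and of that randomness. In particular, an adaptive rule that receives one bit after each epoch is a $K$-bit rule.

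Let $\mathcal P_{n,d}$ be the class of problems with $w_0=0$ and $z(w_0)\le1$ that satisfy (A1)–(A4) with
$$\mu=\tfrac34,\qquad L=\tfrac54,\qquad\rho=1,\qquad\sigma=\tfrac12,\qquad s^2=\tfrac1{16d}.$$
On this class, $D\le19d$.

**Theorem 3.6.** *There is an absolute $c_0>0$ with the following property. Let $d\ge3$, and let $n$ be a multiple of $4(d-1)$. For every $b$-bit rule there is a problem in $\mathcal P_{n,d}$, with strongly convex components, on which*
$$F(w_K)-F^*\ge\frac{c_0}{(nK)^4}\,4^{-b/(d-2)}$$
*with probability at least $1/2$.*

**Proof.** See Appendix A.6. ∎

The case $b=0$ shows that without feedback, no choice of orders and step sizes in this range is faster than polynomial on $\mathcal P_{n,d}$.

**Corollary 3.7.** *There is an absolute $C'$ with the following property. Let $n,d$ be as in Theorem 3.6, with $n\ge C'd$, and let $\exp(-2^d)\le\varepsilon\le n^{-C'}$. Among rules that receive one bit per epoch, the least number of epochs that guarantees $F(w_K)-F^*\le\varepsilon$ with probability $3/4$ on $\mathcal P_{n,d}$ is*
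$$\Theta\big(d\log(1/\varepsilon)\big).$$
*LGR attains this order.*

**Proof.** See Appendix A.7. ∎

### 3.5 When Ordering Helps: A Dichotomy

We now drop (A4) and the condition on $n$. For strongly convex $F$ with minimizer $w^*$, let
$$B_\pi^*=B_\pi(w^*),\qquad\mathcal B=\mathrm{conv}\{B_\pi^*:\pi\in\mathcal S_n\}.$$
The *cyclic gated rule with patience $N$* goes through $\mathcal S_n$ in a fixed cyclic order. It repeats the current permutation until an epoch increases the loss, or until it has used that permutation $N$ times in a row.

**Theorem 3.8.** *Assume (A1), and let $F$ be strongly convex. The constants below may depend on the problem and on $N$, but not on the step sizes.*

**(a)** *If $0\notin\mathcal B$, there is $c_1>0$ such that, for every small enough constant step $\gamma$ and every sequence of orders,*
$$\limsup_{e\to\infty}\,\big(F(w_e)-F^*\big)\ge c_1\gamma^2 .$$

**(b)** *If $\sum_i\nabla^2f_i(w^*)\nabla f_i(w^*)\ne0$, the same bound holds for $\mathbb E F(w_e)-F^*$ whenever each $\pi_e$ is marginally uniform.*

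**(c)** *If $0\in\operatorname{int}\mathcal B$, then for every large enough $N$ there is $C_1$ with the following property. For every small enough $\gamma_0$ and every $w_0$, there is $\bar\omega>0$ such that the cyclic gated rule with $\gamma_e=\gamma_0(1-\omega)^e$ and $0\le\omega\le\bar\omega$ satisfies*
$$F(w_e)-F^*\le C_1\gamma_e^4\qquad\text{for all sufficiently large }e.$$

**Proof.** See Appendix A.8. ∎

By (1), every sequence of orders reaches error $O(\gamma^2)$. The three parts therefore have the following meaning.

- **No order helps.** In case (a), even full knowledge of the problem cannot improve the exponent of $\gamma$.
- **Feedback is needed.** Part (b) covers RR and SO. It also covers any data-independent pattern of block permutations and reversals applied after an initial shuffle.
- **One bit is enough.** In case (c), loss comparisons give a floor of $O(\gamma^4)$ for constant steps. For geometric steps they give deterministic linear convergence over an infinite horizon. This part is qualitative, since its constants can involve $n!$.

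## 4 Conclusion

Loss feedback changes what data ordering can do. Combined with reversal, one comparison per epoch makes plain SGD converge exponentially on problems with nondegenerate noise and enough components. The dependence on the dimension is optimal.

The results have limits. LGR needs exact comparisons of the full training loss, which cost one loss evaluation per epoch. Its epoch count grows with $d$, so it does not compete with full-gradient or variance-reduced methods in gradient complexity. We have not optimized the constants or the powers of $\kappa$, and we report no experiments. The boundary case $0\in\partial\mathcal B$ of Theorem 3.8 remains open.

## Appendix A. Proofs for Section 3

Besides the Chernoff and Paley–Zygmund inequalities, we use two published results.

- **Quadratic growth** (Karimi et al., 2016, Theorem 2 and its proof). If $F$ has a Lipschitz gradient and satisfies (A2), then $F(w)-F^*\ge\frac\mu2\,\mathrm{dist}(w,\arg\min F)^2$.
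- **Vector Azuma inequality** (Pinelis, 1994, Theorem 3.5). If $(X_t)$ is a martingale in $\mathbb R^d$ with $X_0=0$ and $\|X_t-X_{t-1}\|\le a_t$, then $\mathbb P(\max_t\|X_t\|\ge x)\le2\exp\big(-x^2/(2\sum_ta_t^2)\big)$.

### A.1 Proof of Lemma 3.1

The first two claims are quadratic growth and (A2). Smoothness gives $\|g\|^2\le2L(F-F^*)=L\mu z^2$. So for every $\delta>0$, the gradient of $\sqrt{z^2+\delta}$ has norm at most $\sqrt\kappa$. Letting $\delta\to0$ shows that $z$ is $\sqrt\kappa$-Lipschitz.

Comparing $w$ with a nearest minimizer gives
$$\|g_i\|\le\sigma+Lz,\qquad\|\xi_i\|\le\sigma+2Lz. \tag{4}$$
Let $W$ be the largest distance from $w$ reached during the epoch. Then $W\le h(\sigma+Lz+LW)$, so $W\le2h(\sigma+Lz)$. Hence
$$\|T_\pi^\gamma(w)-(w-hg)\|\le hLW\le2h^2L(\sigma+Lz).$$
Also $F(w-hg)\le F(w)-\frac h2\|g\|^2$, which gives $z(w-hg)\le(1-\mu h/2)z$. By the Lipschitz property,
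$$z(T_\pi^\gamma(w))\le(1-\mu h/2)z+2\sqrt\kappa\,h^2L(\sigma+Lz).$$
The condition on $h$ gives $2\sqrt\kappa\,h^2L^2\le\mu h/4$, and (1) follows. ∎

### A.2 Proof of Lemma 3.2

By (4), $\|g_i\|\le2\sigma$ and $\|\xi_i\|\le2\sigma$.

**Step 1: Expansion around $w$.** Consider either the first epoch or both epochs. Denote the indices by $i_t$, the step sizes by $\eta_t$ and the inner iterates by $x_t$, with $x_0=w$. Then $\sum_t\eta_t\le2h$. Put
$$y_t=-\sum_{t'\le t}\eta_{t'}g_{i_{t'}},\qquad Y=\max_t\|y_t\|\le4h\sigma,\qquad W=\max_t\|x_t-w\|.$$
By (A1), $\|x_t-w-y_t\|\le2hLW\le W/2$. Hence $W\le2Y$ and $\|x_t-w-y_t\|\le4hLY$. Expanding each gradient at $w$ gives
$$x_{\rm end}=w+y_{\rm end}-\sum_t\eta_tH_{i_t}y_{t-1}+R,\qquad\|R\|\le2h\big(4hL^2Y+2\rho Y^2\big)\le24h^2L^2Y. \tag{5}$$
The last inequality uses $\rho Y\le4h\rho\sigma\le4hL^2$.

**Step 2: Cancellation.** Since $S_n=0$, for $0\le t\le n$ we have
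$$y_t=-\gamma S_t-\gamma t\,g,\qquad y_{n+t}=\gamma'S_{n-t}-(h+\gamma't)\,g.$$
Substitute these into $-\sum_t\eta_tH_{i_t}y_{t-1}$. The multiples of $g$ contribute at most $4h^2L\|g\|$ in norm. The prefix sums contribute $\gamma^2B_\pi$ in the first epoch. In the second epoch they contribute
$$-\gamma'^2\sum_tH_{\pi(t)}S_t=-\gamma'^2\Big(B_\pi+\sum_iH_i\xi_i\Big).$$
This proves both expansions, with $v=(\gamma^2-\gamma'^2)B_\pi-\gamma'^2\sum_iH_i\xi_i$.

**Step 3: Bounds.** We have $\gamma^2\|B_\pi\|\le\gamma^2nL\cdot m\sigma\sqrt n=mk$ and $\gamma^2\|\sum_iH_i\xi_i\|\le2k/\sqrt n$. Moreover $Y\le\gamma m\sigma\sqrt n+2h\|g\|$. By (5) and $hL\le1/4$, each remainder is at most $24hL\,mk+12h^2L\|g\|+4h^2L\|g\|$. ∎

### A.3 Proof of Lemma 3.3

By (4), $\|\xi_i\|\le2\sigma$.

**Step 1: Prefix sums.** For $t\le n/2$, the sequence $X_t=S_t/(n-t)$ is a martingale, because
$$X_t-X_{t-1}=\frac{\xi_{\pi(t)}-\mathbb E[\xi_{\pi(t)}\mid\pi(1),\dots,\pi(t-1)]}{n-t}.$$
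Its increments have norm at most $8\sigma/n$. The vector Azuma inequality gives
$$\mathbb P\Big(\max_{t\le n/2}\|S_t\|\ge x\sigma\sqrt n\Big)\le2\exp(-x^2/64).$$
Applying this to $\mathrm{Rev}(\pi)$ covers $t\ge n/2$, which proves the tail bound.

**Step 2: The noise has a component along $Hg$.** By (A2) and Taylor's theorem,
$$F(w)-\frac{\|g\|^2}{2\mu}\le F\Big(w-\frac g\mu\Big)\le F(w)-\frac{\|g\|^2}\mu+\frac{\langle g,Hg\rangle}{2\mu^2}+\frac{\rho\|g\|^3}{6\mu^3}.$$
Since $\|g\|\le Lz$, this yields $\|Hg\|\ge(\mu-\rho\kappa z/3)\|g\|$.

Let $w^*$ be a nearest minimizer and let $H_*=\nabla^2F(w^*)$. Then $\|H-H_*\|\le\rho z$, and
$$\big|\langle\xi_i,Hg\rangle-\langle\nabla f_i(w^*),H_*g\rangle\big|\le(2L^2+\rho\sigma)z\|g\|\le3L^2z\|g\|.$$
Apply (A4) to $H_*g$, and use $s\rho\le L^2$ and $z\le\bar z$. This gives
$$\Big(\frac1n\sum_i\langle\xi_i,Hg\rangle^2\Big)^{1/2}\ge s\|H_*g\|-3L^2z\|g\|\ge(s\mu-5\kappa L^2z)\|g\|\ge\frac{s\mu}2\|g\|. \tag{6}$$

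**Step 3: Anti-concentration.** For $i\ne j$, let $\pi_{ij}=1$ if $j$ precedes $i$ in $\pi$, and let $\pi_{ij}=-1$ otherwise. Since $\sum_j\xi_j=0$,
$$B_\pi=-\frac12\sum_iH_i\xi_i+\frac12\sum_{i\ne j}\pi_{ij}H_i\xi_j .$$
Generate $\pi$ from independent uniform signs $\epsilon_i$ and an independent uniform order $\tau$. List the indices with $\epsilon_i=-1$ first and the others second, each group in the order $\tau$. By symmetry, $\pi$ is uniform. We have $\pi_{ij}=\frac12(\epsilon_i-\epsilon_j)+\frac12(1+\epsilon_i\epsilon_j)\tau_{ij}$, and therefore
$$\langle g,B_\pi\rangle=-\frac12\Big\langle g,\sum_iH_i\xi_i\Big\rangle-\frac n4U+U',\qquad U=\sum_j\epsilon_j\langle\xi_j,Hg\rangle ,$$
where $U'$ changes sign when $\tau$ is reversed. Conditionally on the signs, $U'\le0$ with probability at least $1/2$.

The variable $U$ is symmetric and satisfies $\mathbb EU^4\le3(\mathbb EU^2)^2$. By Paley–Zygmund and (6),
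$$\mathbb P\big(U\ge\sqrt n\,s\mu\|g\|/4\big)\ge\tfrac3{32}.$$
Recall that $s\mu=L\sigma/r$. With probability at least $3/64$, we thus have
$$\gamma^2\langle g,B_\pi\rangle\le\frac{k\|g\|}{\sqrt n}-\frac{k\|g\|}{16r}\le-\frac{k\|g\|}{32r}.$$
Step 1 gives $\mathbb P(m>20)<1/64$, which completes the proof. ∎

### A.4 Proof of Theorem 3.4

We may assume $E\le K$. Set
$$\omega=\frac c\Gamma,\qquad\bar m=8\sqrt\lambda,\qquad N=\lceil256\lambda\rceil,\qquad\beta=2^{-14},\qquad Z=\frac{2^{15}\Gamma}r .$$
Let $h_0$ and $k_0$ be the values of $h$ and $k$ for the step $\gamma_0$. Since $\Gamma/r=\kappa(r+\lambda/r)$ and $N\le257\Gamma$,
$$Z\ge2^{15}\kappa r,\qquad Z\ge2^{13}\kappa\bar m,\qquad Z\ge N/r. \tag{7}$$
Note that $\sqrt\kappa=\sqrt D/r$ and $\bar m\sqrt D\le4\Gamma$. So for small $c$ and large $C$, the hypotheses give
$$\kappa^{3/2}h_0L\le\frac1{384},\qquad8\kappa^{3/2}h_0\sigma\le\frac{\bar z}2,\qquad\sqrt\kappa\Big(2\omega\bar m+\frac2{\sqrt n}\Big)\le\frac\beta r,\qquad25\omega Z\le\frac\beta r. \tag{8}$$
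In particular, $k_0\le\bar z\le\sigma/L$.

**Step 1: Reaching the local region.** By (1) and (8),
$$z(w_{e+1})-\bar z/2\le(1-\mu n\gamma_e/4)\big(z(w_e)-\bar z/2\big).$$
Let $E_1=\big\lceil\frac8{\mu h_0}\log(2+2z(w_0)/\bar z)\big\rceil$. For large $C$ we have $E_1\le E/2$. Since $\gamma_e\ge\gamma_0/2$ for $e\le E$, it follows that $z(w_e)\le\bar z$ for all $e\ge E_1$, whatever the orders are.

**Step 2: A high-probability event.** Consider the first $K$ rounds that start at or after epoch $E_1$. Each draws its order independently of the past, so Lemma 3.3 applies conditionally. A given round has $m>\bar m$ with probability at most $4\exp(-\lambda)$. By stochastic domination and the Chernoff bound, $N$ given consecutive rounds contain fewer than $N/64$ good orders with probability at most $\exp(-N/256)\le\exp(-\lambda)$.

By a union bound, the following holds with probability at least $1-p$: all these rounds have $m\le\bar m$, and any $N$ consecutive ones contain at least $N/64$ good orders. The rest of the proof takes place on this event.

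**Step 3: One round.** Let such a round start at $w$ with step $\gamma$ and end at $w^+$. Write $z=z(w)$. Let $I=1$ if its order is good, and let $I=0$ otherwise. We claim:

- **(i)** Each epoch iterate $w'$ produced by the round satisfies $z(w')\le z+Zk$.
- **(ii)** If $z\ge Zk$, then
$$z(w^+)\le z+\frac{\beta k}r-I\Big(\frac k{64r}+\frac{\mu hz}2\Big). \tag{9}$$

By (8), each remainder in Lemma 3.2 splits as $R'+R''$ with $\|R'\|\le h\|g\|/8$ and $\|R''\|\le\bar mk$. If $z\ge Zk$, then $\|g\|\ge\mu Zk\ge2^{13}L\bar mk$, and we can take $R''=0$. Also $\sqrt\kappa\|v\|\le\beta k/r$, by (2) and (8).

For $h\le t\le2h$, smoothness gives
$$F(w-tg+R')-F(w)\le-\tfrac78h\|g\|^2+\tfrac L2\big(\tfrac{17}8h\|g\|\big)^2\le0 .$$
Now use that $z$ is $\sqrt\kappa$-Lipschitz. After the first epoch, its value is at most $z+2\sqrt\kappa\,\bar mk$. After the reversed epoch, if there is one, its value is at most $z+\beta k/r+\sqrt\kappa\|R''\|$. With (7), this proves (i). It also proves (ii) when $I=0$, because a round without reversal does not increase $F$.

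Suppose that $I=1$ and $z\ge Zk$. Then $\|g\|\ge2^{15}Lrk$ by (7), and so
$$F(T^\gamma_\pi(w))-F(w)\le-\tfrac78h\|g\|^2-\frac{k\|g\|}{32r}+L\big(\tfrac98h\|g\|\big)^2+400Lk^2\le-\frac h2\|g\|^2-\frac{k\|g\|}{64r}.$$
The loss decreases, so the round ends here. Using $\|g\|\ge\mu z$, we obtain
$$z(w^+)^2-z^2\le-\mu hz^2-\frac{zk}{32r}.$$
The inequality $z(w^+)\le z+(z(w^+)^2-z^2)/(2z)$ now gives (9).

**Step 4: Reaching the scale of the trial steps.** Number the rounds of Step 2 by $j=1,2,\dots$, and let $z_j,k_j,I_j$ be their values of $z,k,I$. We show that some round starting before epoch $E$ has $z_j<Zk_j$.

Suppose not. For these rounds, $k_0/4\le k_j\le k_0$ and $h\ge h_0/2$. With $a=\beta k_0/r$, inequality (9) gives
$$z_{j+1}\le z_j+a-I_j\big(64a+\mu h_0z_j/4\big). \tag{10}$$
Take $N$ consecutive such rounds $j,\dots,j+N-1$. For each round $t$ among them, (7) gives $z_t\ge Zk_0/4\ge Na$. Hence $z_{j+N}\le z_t+Na\le2z_t$. Summing (10) over these rounds and using Step 2 yields
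$$z_{j+N}\le z_j-\frac{\mu h_0N}{512}\,z_{j+N}.$$
So every $N$ rounds divide $z$ by at least $1+\mu h_0N/512$. However, $k_0\le z_j\le\bar z$ for all the rounds in question. Since $\log(1+x)\ge x/(1+x)$, their number is at most
$$N+\Big(N+\frac{512}{\mu h_0}\Big)\log\frac{\bar z}{k_0}.$$
A round has at most two epochs. For large $C$, this contradicts $E-E_1\ge E/2$.

**Step 5: Staying at that scale.** Let $u_j=z_j/k_j$. By (2), $k_j/k_{j+1}\le(1-\omega)^{-4}\le1+5\omega$. If $u_j<Z$, then (i) gives $u_{j+1}\le3Z$. If $Z\le u_j\le4Z$, then (i) gives $z_{j+1}/k_j\le5Z$, and (9) and (8) give
$$u_{j+1}\le\frac{z_{j+1}}{k_j}+25\omega Z\le u_j+\frac{2\beta}r-\frac{I_j}{64r}.$$
Over $N$ consecutive rounds of the second kind, $u$ increases by at most $(2^{-13}-2^{-12})N/r<0$. Over fewer than $N$ such rounds, it increases by at most $2\beta N/r\le Z$. Every excursion above $Z$ starts at a value at most $3Z$. By induction, $u_j\le4Z$ from the round found in Step 4 onward.

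Each $w_e$ with $E\le e\le K$ is produced by one of these rounds. By (i),
$$z(w_e)\le5Zk_j\le10Z\gamma_e^2n^{3/2}L\sigma .$$
Since $F-F^*=\mu z^2/2$ and $\mu/r^2=L/D$, this proves (3). ∎

### A.5 Proof of Corollary 3.5

The schedule satisfies (2), and $1/(\mu n\gamma_0)=\kappa^3\sqrt D/c$. The fraction inside the logarithm in $E$ equals $(1+Lz(w_0)/\sigma)\sqrt n\,\kappa^4D/c^2$. Since $\kappa^3\le D\le n$, the bound on $E$ follows. For the error, substitute the following into (3):
$$\gamma_K^4\le\gamma_0^4\exp\big(-4c(K-E)/\Gamma\big),\qquad\gamma_0^4\le\frac{c^4}{D^2n^4L^4},\qquad\Gamma\le2\lambda D .$$
∎

### A.6 Proof of Theorem 3.6

**Step 1: The problems.** Write $w=(u,v)\in\mathbb R\times\mathbb R^{d-1}$, and let $\mathbf e_1,\dots,\mathbf e_{d-1}$ be the standard basis of $\mathbb R^{d-1}$. Let $\zeta_i=(\zeta_i^u,\zeta_i^v)$, $i=1,\dots,n$, list each of the $4(d-1)$ vectors $\frac14(\pm1,\pm\mathbf e_j)$ equally often. For a unit vector $\theta\in\mathbb R^{d-1}$, put $y=v+\theta/2$ and
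$$f_i(w)=\tfrac12u^2+\tfrac12\|y\|^2-\tfrac18(1-\cos u)\sin\langle\theta,y\rangle-\langle\zeta_i,w\rangle .$$
The function
$$(1-\cos u)\sin\phi=\sin\phi-\tfrac12\sin(\phi+u)-\tfrac12\sin(\phi-u)$$
has second and third derivatives of norm at most $2$ and $4$, respectively. So all component Hessians have spectrum in $[3/4,5/4]$ and are $1$-Lipschitz.

The minimizer of $F$ is at $u=0$, $y=0$. There $\nabla f_i=-\zeta_i$, and these vectors have covariance $\frac1{16}\mathrm{diag}\big(1,\frac{1}{d-1}I\big)$. Also $F(0)-F^*=1/8$. Thus the problem belongs to $\mathcal P_{n,d}$.

**Step 2: The form of the error.** Fix any orders and step sizes. Let $i_t$ and $\eta_t$ be the index and step size of update $t$, for $1\le t\le M=nK$. Put $\phi_t=\langle\theta,y_{t-1}\rangle$ and $q_t=\frac18(1-\cos u_{t-1})\cos\phi_t$. The updates are
$$y_t=(1-\eta_t)y_{t-1}+\eta_t\big(\zeta^v_{i_t}+q_t\theta\big),\qquad u_t=(1-\eta_t)u_{t-1}+\eta_t\big(\zeta^u_{i_t}+\tfrac18\sin u_{t-1}\sin\phi_t\big),$$
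with $y_0=\theta/2$ and $u_0=0$. Let $p_t=\prod_{t'>t}(1-\eta_{t'})$. Then
$$y_M=V+Q\theta,\qquad V=\sum_t\eta_tp_t\zeta^v_{i_t},\qquad Q=\frac{p_0}2+\sum_t\eta_tp_tq_t .$$
The vector $V$ does not depend on $\theta$. The scalar $Q$ may depend on it.

**Step 3: $Q$ is never too small.** By induction, $\|y_t\|\le1/2$ and $|u_t|\le3/8$. Hence $q_t\ge u_{t-1}^2/20$. The recursion for $u$ gives $|u_t-\eta_t\zeta_{i_t}^u|\le|u_{t-1}|$. Therefore $|u_{t-1}|+|u_t|\ge\eta_t/4$, and so $u_{t-1}^2+u_t^2\ge\eta_t^2/32$.

For odd $t$, updates $t$ and $t+1$ lie in the same epoch. Thus $\eta_{t+1}=\eta_t$ and $p_t\le p_{t+1}\le2p_t$. This pair contributes at least $\eta_t^3p_t/640\ge(\eta_tp_t)^3/640$ to $Q$. Since $\sum_t\eta_tp_t=1-p_0$, we also have $\sum_{t\text{ odd}}\eta_tp_t\ge(1-p_0)/3$. Convexity of the cube gives
$$Q\ge\frac{p_0}2+\frac{(1-p_0)^3}{4320M^2}\ge\frac1{4320M^2}=:Q_0 .$$

**Step 4: Counting.** Let $\delta=2^{-b/(d-2)}$. If $\|y_M\|<\delta Q_0$, then $\|\theta+V/Q\|<\delta$. In that case $V\neq0$, and $\theta$ lies in the cap of angular radius $\arcsin\delta$ around $-V/\|V\|$. For $\theta$ uniform on the sphere, this cap has probability
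$$\frac{\int_0^\delta x^{d-3}(1-x^2)^{-1/2}\,dx}{2\int_0^1x^{d-3}(1-x^2)^{-1/2}\,dx}\le\frac{\delta^{d-2}}2=2^{-b-1}.$$
Given its internal randomness, the rule can produce at most $2^b$ sequences of orders and step sizes, and hence at most $2^b$ vectors $V$. So $\|y_M\|\ge\delta Q_0$ with probability at least $1/2$ over $\theta$ and the internal randomness. By averaging, the same holds for some fixed $\theta$. Finally, $F(w_K)-F^*\ge\frac38\|y_M\|^2$ by strong convexity. ∎

### A.7 Proof of Corollary 3.7

For the upper bound, apply Corollary 3.5 with $p=1/4$ and $K=\lceil Ad\log(1/\varepsilon)\rceil$. The condition $\varepsilon\ge\exp(-2^d)$ makes both $\lambda$ and $\Gamma$ of size $O(d+\log A)$. It follows that $E=O((d+\log A)\log n)$. Since $d\le n\le1/\varepsilon$, the error is at most $\varepsilon$ once $A$ is a large enough absolute constant.

For the lower bound, suppose that a rule succeeds with $K\le d\log(1/\varepsilon)$. Then $nK\le n^2\log(1/\varepsilon)$. For large $C'$, the condition $\varepsilon\le n^{-C'}$ gives $c_0(nK)^{-4}\ge\sqrt\varepsilon$. Theorem 3.6 with $b=K$ forces $4^{-K/(d-2)}\le\sqrt\varepsilon$, so $K=\Omega(d\log(1/\varepsilon))$. ∎

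### A.8 Proof of Theorem 3.8

Implied constants may depend on the problem and on $N$. By (1), $z(w_e)=O(\gamma_0)$ from some epoch onward, provided the steps stay above $\gamma_0/2$ until then. This epoch depends on $w_0$ and $\gamma_0$ but not on the orders. In part (c), we ensure the proviso by taking $\bar\omega$ small. The map $w\mapsto B_\pi(w)$ is Lipschitz near $w^*$. So from that epoch onward, Lemma 3.2 gives
$$w_{e+1}=w_e-n\gamma_e\nabla F(w_e)+\gamma_e^2B^*_{\pi_e}+O(\gamma_0\gamma_e^2). \tag{11}$$

**Parts (a) and (b).** Average (11) over a long stretch of epochs. The iterates are bounded, so the average of $w_{e+1}-w_e$ tends to zero. The average of $B^*_{\pi_e}$ lies in $\mathcal B$. Hence
$$\limsup_e\|\nabla F(w_e)\|\ge\frac\gamma n\big(\mathrm{dist}(0,\mathcal B)-O(\gamma)\big).$$
Since $F-F^*\ge\|\nabla F\|^2/(2L)$, this proves (a).

For (b), take expectations before averaging, and use
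$$\mathbb EB_{\pi_e}^*=-\frac12\sum_i\nabla^2f_i(w^*)\nabla f_i(w^*)\ne0 .$$
This bounds $\limsup_e\|\mathbb E\nabla F(w_e)\|$ below by a positive multiple of $\gamma$. Jensen's inequality completes the proof.

**Part (c): one sweep.** Let $\mathcal B$ contain the ball of radius $a>0$ about the origin. Put $\bar B=\max_\pi\|B_\pi^*\|\ge a$ and $J=n!$, and take $N\ge6J\bar B/a$. A *sweep* through $\mathcal S_n$ lasts at most $JN$ epochs. By (11), each epoch moves the iterate by $O(\gamma_e\|\nabla F(w_e)\|+\gamma_e^2)$ and increases $z$ by at most $O(\gamma_e^2)$.

Suppose a sweep starts with step $\gamma$, gradient $g$ and $z\ge Z\gamma^2$. Then $\|g\|\ge\mu Z\gamma^2$. Throughout the sweep, the gradient stays within $O(\gamma_0+1/Z)\|g\|$ of $g$, and the step is $(1-O(\omega))\gamma$. By (11) and smoothness, an epoch with order $\pi$ changes $F$ by at most
$$\gamma^2\Big(\langle g,B^*_\pi\rangle+O(\gamma_0+\omega+1/Z)\,\|g\|\Big).$$
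Choose $Z$ large and $\gamma_0,\omega$ small, so that the $O(\cdot)$ factor is at most $a/2$.

Some order satisfies $\langle g,B_\pi^*\rangle\le-a\|g\|$. Each use of it lowers $F$ by at least $a\gamma^2\|g\|/2$, so it is used $N$ times. At most $J$ epochs of the sweep raise $F$, each by at most $2\bar B\gamma^2\|g\|$. The sweep therefore lowers $F$ by at least
$$(Na/2-2J\bar B)\gamma^2\|g\|\ge a\gamma^2\|g\|.$$
Since $\|g\|\ge\mu z$, it lowers $z$ by at least $a\gamma^2$.

**Part (c): all sweeps.** Let $u=z/\gamma^2$ at the start of a sweep. For small $\bar\omega$, the steps stay above $\gamma_0/2$ long enough for the decrease just proved to produce $u<Z$. If $u<Z$, the next value is at most $(Z+O(1))(1+O(\omega))$. If $Z\le u\le2Z$, the next value is at most $(2Z-a)(1+O(\omega))$. Both are at most $2Z$ for large $Z$ and small $\bar\omega$. Thus $z(w_e)=O(\gamma_e^2)$ at all later epochs, which gives $F(w_e)-F^*=O(\gamma_e^4)$. ∎
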